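# On the Smallest Limit of the Gradients of Smooth Approximations in Separable Infinite-Dimensional Hilbert Space

Claude

*Autonomous unpublished manuscript*

Let $f$ be a continuous real function on an open subset of a separable infinite-dimensional Hilbert space. We construct $C^\infty$ functions $f_k$, converging uniformly to $f$, whose gradients have the smallest graphical limit, in the norm topology, that any locally uniform $C^1$ approximation can have. This limit consists of the pairs $(x,p)$ at which $f-\langle p,\cdot\rangle$ or its negative has zero weak slope. More precisely, for all $p$ at once, $\|\nabla f_k-p\|$ epi-converges to the smaller of these two weak slopes, and no larger limit is possible.

*Mathematics Subject Classification:* 49J52, 49J53, 58E05, 46T20

## 1. Introduction

When a nonsmooth function $f$ is approximated by differentiable functions $f_k$, the pairs $(x,\nabla f_k(x))$ accumulate on a closed set. Part of this set is forced by $f$, and part is an artefact of the approximation. For a continuous function on an open subset of a separable infinite-dimensional Hilbert space we identify the forced part, and we construct a single approximation which produces nothing else.

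The question goes back to the derivate containers of Warga [18], which are built from approximating sequences, and to Frankowska [10], who intersected the limits given by all such sequences. Much of the later work recovers the convex subdifferential of Clarke, either from the Lasry–Lions envelope [2, 11] or from specially designed approximations [6]. Lower bounds valid for every approximation are also known. Jourani [13] shows that the $G$-subdifferential is contained in the upper limit of the subdifferentials of a uniformly convergent sequence. Vichery [17] proves the same for a homological subdifferential on finite-dimensional manifolds.

Our starting point is the paper of Eberhard, Sivakumaran and Wenczel [8], which seeks exact formulas without convex hulls. Working in $\mathbb R^n$, they describe the limiting subjet through the Hessians of the Lasry–Lions envelope

$$f_{\lambda|\mu}(x)=\sup_y\inf_z\Big\{f(z)+\frac{\|z-y\|^2}{2(\lambda+\mu)}-\frac{\|y-x\|^2}{2\mu}\Big\}.$$

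They also state in [8, Theorem 6.3(4)] that the accumulation points of $\nabla f_{\lambda|\mu}$ form exactly the basic subdifferential $\partial f$. This first-order statement is not correct. For $f(x)=-|x|$ every envelope has derivative zero at the origin, while $\partial f(0)=\{-1,1\}$. Example 3.4 shows that both the subdifferential and the approximation have to be changed to obtain an optimal formula.

The correct object is expressed through the weak slope $|df|$ of continuous critical point theory [5, 7, 12, 14]. Writing $f-p$ for $f-\langle p,\cdot\rangle$, put

$$s_f(x,p)=\min\{|d(f-p)|(x),\ |d(p-f)|(x)\},\qquad \partial_*f(x)=\{p\mid s_f(x,p)=0\}.$$

Let $f$ be continuous on an open subset of a separable infinite-dimensional Hilbert space. Theorem 6.2 provides $C^\infty$ functions $f_k$ converging uniformly to $f$ such that

$$\partial_*f(x)=\limsup\{\nabla f_k(x')\mid x'\to x,\ k\to\infty\}\qquad\text{for all }x,\tag{1}$$

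and, more precisely,

$$s_f(x,p)=\liminf_{x'\to x,\ k\to\infty}\|\nabla f_k(x')-p\|\qquad\text{for all }x\text{ and }p.\tag{2}$$

No locally uniform $C^1$ approximation gives a smaller set in (1) or a larger number in (2).

The closest infinite-dimensional result that we know is the theorem of Azagra and Cepedello Boiso [1], by which every such $f$ is a uniform limit of smooth functions without critical points. It gives no lower bound for the gradients. Formula (2) determines the best asymptotic lower bound, and attains it for all linear perturbations simultaneously. All limits here are taken in norm, and we assert no upper bound for $\nabla f_k$.

There are two difficulties. The weak slope supplies only continuous deformations, one for each $p$, and these need not be flows. Also, the constraints $\|\nabla g-p\|\ge\sigma$ are not convex, so local solutions cannot be patched by a partition of unity.

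In Section 4 we merge the deformations belonging to finitely many vectors $p$ into one feedback rule with finite memory. In Section 5 we store this memory, together with a clock, in unused coordinates. The resulting trajectories travel inwards through a nested family of boxes by reversing an ascent rule, and then outwards by following a descent rule. This is why both weak slopes appear. In Section 6 a Lyapunov function for the system reduces the problem to convex constraints, which the Lasry–Lions envelope preserves.

Exhaustion by tubes around finite-dimensional sets is a classical device of Hilbert manifold theory [9]. The passage from perturbed trajectories to a Lyapunov function follows the pattern of converse Lyapunov theorems [3, 4].

## 2. Preliminaries

Throughout, $X$ is a separable real Hilbert space, $\Omega\subseteq X$ is open and nonempty, and $f:\Omega\to\mathbb R$ is continuous. In Sections 5 and 6 we also assume $\dim X=\infty$. Open and closed balls are written $B(x,\rho)$ and $\bar B(x,\rho)$. We write $S\Subset T$ when $T$ contains all points within some fixed positive distance of $S$.

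**Definition 2.1 ([7]).** The *weak slope* $|df|(x)$ is the supremum of the numbers $\sigma\ge0$ for which there are $\rho>0$ and a continuous map $H:B(x,\rho)\times[0,\rho]\to\Omega$ with

$$\|H(y,t)-y\|\le t,\qquad f(H(y,t))\le f(y)-\sigma t.$$

The weak slope is lower semicontinuous, and it equals $\|\nabla f\|$ when $f$ is $C^1$. Adding an $L$-Lipschitz function changes it by at most $L$. Hence $s_f$ is lower semicontinuous, and $s_f(x,p)\le s_f(x,p')+\|p-p'\|$.

**Definition 2.2.** A *smoothing* of $f$ is a sequence in $C^1(\Omega)$ which converges to $f$ uniformly on some neighbourhood of each point. The upper epi-limit of functions $\varphi_k$ is

$$e\text{-ls}\,\varphi_k(x)=\sup_{\rho>0}\limsup_k\inf_{B(x,\rho)}\varphi_k .$$

The lower epi-limit is defined with $\liminf_k$, and $\varphi_k$ *epi-converges* when the two agree. Limits of sets are taken in the sense of Painlevé and Kuratowski.

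We use two published approximation theorems.

**Theorem 2.3.**

1. (Lasry and Lions [15].) *If $w:X\to\mathbb R$ is bounded and Lipschitz, then $w_{\lambda|\mu}$ is $C^{1,1}$ and converges uniformly to $w$ as $\lambda,\mu\downarrow0$.*
2. (Moulis [16].) *For $g\in C^1(\Omega)$ and $\varepsilon>0$ there is $\tilde g\in C^\infty(\Omega)$ with $|\tilde g-g|\le\varepsilon$ and $\|\nabla\tilde g-\nabla g\|\le\varepsilon$.*

Since $f$ need not be uniformly continuous on any ball, our length scales must vary from point to point. The next lemma, proved in the Appendix, supplies them.

**Lemma 2.4.** *Let an open cover of $\Omega$, a positive continuous function $\bar r$ on $\Omega$ and $\delta\in(0,1)$ be given. There is $r\in C^2(X)$, vanishing off $\Omega$, such that:*

1. *$0<r\le\bar r$ on $\Omega$, and $r$, $\|\nabla r\|$ and $\|\nabla^2r\|$ are at most $\delta$;*
2. *for $x\in\Omega$, the ball $B(x,r(x)/\delta)$ lies in a member of the cover.*

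## 3. Some Basic Properties of the Weak Slope

This section establishes the bound that every smoothing must obey. We begin with a form of the deformation lemma of [5], which is also proved in the Appendix.

**Lemma 3.1.** *Let $\varphi,\sigma:\Omega\to\mathbb R$ be continuous with $\sigma<|d\varphi|$. There is a continuous map $H(x,t)$, defined for $x\in\Omega$ and $0\le t<\operatorname{dist}(x,X\setminus\Omega)$, such that*

$$\|H(x,t)-x\|\le t,\qquad \varphi(H(x,t))\le\varphi(x)-t\inf_{\bar B(x,t)}\sigma .$$

**Proposition 3.2.** *Suppose continuous functions $\varphi_k$ converge uniformly to $\varphi$ on $B(x,3\rho)$ and satisfy $|d\varphi_k|\ge\sigma$ there, for a constant $\sigma$. Then $|d\varphi|(x)\ge\sigma$.*

**Proof.** Fix $\eta>0$. Passing to a subsequence, assume $|\varphi_k-\varphi|\le2^{-k}\eta\rho$ for $k\ge0$. Lemma 3.1, applied on the ball with the constant $\sigma-\eta$, gives a map $H_k$ for each $\varphi_k$.

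For $y\in B(x,\rho)$ and $t=2^{-k-1}\rho(1+\theta)$ with $\theta\in[0,1]$, put

$$H(y,t)=H_{k+1}\big(H_k(y,\theta t),(1-\theta)t\big),\qquad H(y,0)=y.$$

The definitions agree at the endpoints of the dyadic intervals, and $\|H(y,t)-y\|\le t$. Thus $H$ is continuous. Replacing $\varphi_k$ and $\varphi_{k+1}$ by $\varphi$ costs at most $3\cdot2^{-k}\eta\rho\le6\eta t$. Therefore $\varphi(H(y,t))\le\varphi(y)-(\sigma-7\eta)t$. □

**Corollary 3.3.** *Every smoothing $(f_k)$ of $f$ satisfies*

$$e\text{-ls}\,\|\nabla f_k-p\|\le s_f(\cdot,p)\quad\text{for all }p,\qquad \operatorname{gph}\partial_*f\subseteq\liminf_k\operatorname{gph}\nabla f_k .$$

**Proof.** If the upper epi-limit at $x$ exceeds $\sigma$, then $\|\nabla f_k-p\|\ge\sigma$ on a fixed ball around $x$ along a subsequence. Proposition 3.2, applied to $\pm(f_k-p)$, gives $s_f(x,p)\ge\sigma$. The inclusion is the case $s_f(x,p)=0$. □

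**Example 3.4.**

1. *The set $\partial_*f(x)$ need not be contained in $\partial f(x)\cup-\partial(-f)(x)$.* For $f=|x_1|-|x_2|$ on $\mathbb R^2$, the latter set at the origin is the boundary of $[-1,1]^2$. However, $|df|(0)=0$. Otherwise a short segment of the $x_2$-axis could be pushed into $\{f<0\}$, where it would join the two components of that set.

2. *The Lasry–Lions envelope is not optimal.* In polar coordinates on $\mathbb R^2$ let $f=\varrho(\sin^3\vartheta+\sin^2\vartheta-1)$. The angular factor has exactly two zeros, both simple. It can therefore be written $m(\vartheta)\cos\omega(\vartheta)$, with $m$ smooth and positive and $\omega$ a diffeomorphism of the circle. So $f$ is a coordinate of a bi-Lipschitz homeomorphism, and $0\notin\partial_*f(0)$.

   On the other hand, $f\ge-\|\cdot\|$ with equality on the $x_1$-axis. With $\nu=\lambda+\mu$, it follows that
   $$\inf_z\Big\{f(z)+\frac{\|z-y\|^2}{2\nu}\Big\}\le-\frac\nu2+\frac{\|y\|^2}{2\nu},$$
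   with equality at $y=0$. Hence $f_{\lambda|\mu}(x)\ge-\nu/2-\|x\|^2/2\mu$ with equality at $x=0$, and $\nabla f_{\lambda|\mu}(0)=0$.

3. *Both weak slopes are needed.* Let $\dim X=\infty$ and $f=-\|\cdot\|$, so that $|d(-f)|(0)=0$. The closed unit ball retracts onto its sphere. Extend such a retraction $R$ by $R(x)=x/\|x\|$ outside the ball. Then $H(x,t)=(\|x\|+t/3)R(3x/t)$ shows that $|df|(0)\ge1/3$.

## 4. Descent Against a Varying Linear Perturbation

We fix the following data until the end of the proof of Theorem 6.1: numbers $M\ge1$ and $\varepsilon\in(0,1)$, vectors $p_1,\dots,p_m$ of norm at most $M$, and continuous functions $\sigma_i:\Omega\to[0,M]$ with $\sigma_i\le s_f(\cdot,p_i)$.

Call a vector $\xi$ *forbidden at $z$* if

$$\|\xi-p_i\|<\sigma_i(z)-10\varepsilon\quad\text{for some }i.$$

A forbidden vector has norm at most $2M$. Let $P$ be the orthogonal projection onto $E=\operatorname{span}\{p_i\}$, and let $Q=\{q\in E\mid\|q\|\le2M\}$.

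By Lemma 2.4, choose a $10^{-3}$-Lipschitz function $\ell$ with $0<\ell\le\varepsilon/(100M)$ such that $U(x):=B(x,100\ell(x))$ lies in $\Omega$, and $f$ and all the $\sigma_i$ oscillate by at most $\varepsilon$ on $U(x)$. Let $\Xi(x)$ be the set of vectors which are forbidden at some point of $U(x)$.

The next result describes a game of $N$ rounds. In round $j$ an opponent plays forbidden vectors with distribution $\mu_j$. Our move may depend on the starting point, on the projection of the current vector, and on the averages of the earlier projections.

**Proposition 4.1.** *There are $N\in\mathbb N$, $\gamma\in(0,1)$ and maps $F_j^\pm:\Omega\times Q^j\to X$, for $1\le j\le N$, with the following properties.*

1. *We have $\|F_j^\pm(x,\cdot)\|\le\ell(x)/N$. Each point of $\Omega$ has a neighbourhood $U$ such that the $F_j^\pm$ are Lipschitz on $U\times Q^j$ and map it into a finite-dimensional subspace.*
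2. *Let $\mu_1,\dots,\mu_N$ be finitely supported probability measures on $\Xi(x)$. Put*
$$q_j=\int P\xi\,d\mu_j,\qquad F_j^\pm(\xi)=F_j^\pm(x,q_1,\dots,q_{j-1},P\xi),\qquad x^\pm=x+\sum_j\int F_j^\pm\,d\mu_j .$$
*Then*
$$\pm\Big(f(x^\pm)-f(x)-\sum_j\int\langle\xi,F_j^\pm(\xi)\rangle\,d\mu_j\Big)\le-\gamma\ell(x).\tag{3}$$

**Proof.** It suffices to construct $F^+_j$. The other family is obtained by changing the signs of $f$, $p_i$, $\xi$ and $q_j$.

*Step 1: choosing among the $p_i$.* For $x\in\Omega$ and $q\in Q$ put

$$\phi_i(x,q)=(\sigma_i(x)-7\varepsilon)_+^2-\|q-p_i\|^2 .$$

Let $\theta_i(x,q)$ be the weights with sum one which are proportional to $(\phi_i-\max_l\phi_l+\varepsilon^2)_+$. They are continuous. We claim that

$$\xi\in\Xi(x),\quad\|P\xi-q\|\le\varepsilon,\quad\theta_i(x,q)>0\quad\Longrightarrow\quad\|\xi-p_i\|\le\sigma_i(x)-6\varepsilon .\tag{4}$$

Indeed, let $\xi'=q+\xi-P\xi$. For some $l$ we have $\|\xi'-p_l\|<\sigma_l(x)-8\varepsilon$. By orthogonality, $\|\xi-P\xi\|^2+\varepsilon^2<\phi_l$. Since $\theta_i>0$, this gives $\|\xi-P\xi\|^2<\phi_i$, that is, $\|\xi'-p_i\|<(\sigma_i(x)-7\varepsilon)_+$. The right side must be positive, and (4) follows.

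*Step 2: one round.* Set

$$\alpha=\frac{18M}{\varepsilon^2},\qquad\Gamma=2+4\alpha M,\qquad\gamma=\frac\varepsilon\Gamma,\qquad\tau=\frac{\ell(x)}{\Gamma N},$$

where $N\ge2+2\alpha M^2/\varepsilon$. Let $H_i$ be given by Lemma 3.1 for $f-p_i$ and $\sigma_i-\varepsilon$.

Put $x_0=x$ and $q_0=0$. For $1\le j<N$, obtain $x_j$ from $x_{j-1}$ by applying the maps $H_i(\cdot,\theta_i(x,q_{j-1})\tau)$ for $i=1,\dots,m$ in turn. The increment $d_j=x_j-x_{j-1}$ is continuous in $(x,q_1,\dots,q_{j-1})$ and has norm at most $\tau$.

All the balls involved lie in $U(x)$. Hence, for $\xi\in\Xi(x)$,

$$\begin{aligned}f(x_j)-f(x_{j-1})-\langle\xi,d_j\rangle&\le\tau\sum_i\theta_i\big(\|\xi-p_i\|-\sigma_i(x)+2\varepsilon\big)\\&\le\tau\Big(\frac\alpha2\|P\xi-q_{j-1}\|^2-4\varepsilon\Big).\end{aligned}\tag{5}$$

The second inequality follows from (4) if $\|P\xi-q_{j-1}\|\le\varepsilon$. Otherwise it holds because the sum is at most $5M$.

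*Step 3: paying for changes of $\xi$.* Define

$$F_j^+(x,q_1,\dots,q_{j-1},q)=d_j+\alpha\tau(q-q_{j-1})\quad(j<N),\qquad F_N^+=-\alpha\tau q_{N-1}.$$

The added terms telescope, so $x^+=x_{N-1}$. The identity $2\langle a,a-b\rangle=\|a-b\|^2+\|a\|^2-\|b\|^2$ and Jensen's inequality give

$$2\int\langle\xi,P\xi-q_{j-1}\rangle\,d\mu_j\ge\int\|P\xi-q_{j-1}\|^2\,d\mu_j+\|q_j\|^2-\|q_{j-1}\|^2 .$$

Integrate (5) against $\mu_j$ and sum over $j<N$. Since $|\langle\xi,F_N^+\rangle|\le4\alpha M^2\tau$, the left side of (3) is at most

$$-4\varepsilon(N-1)\tau+4\alpha M^2\tau\le-2\varepsilon N\tau=-2\gamma\ell(x).$$

*Step 4: regularity.* Because $Q$ is compact and $f$ is continuous, there is a continuous $\rho(x)\in(0,\tau]$ such that changing each $d_j$ by at most $\rho(x)$ changes the left side of (3) by at most $\gamma\ell(x)$.

Approximate $d_j$ to within $\rho(x)$ by a sum $\sum_n\psi_nc_n$. Here the $c_n$ are constant vectors and $(\psi_n)$ is a locally finite, locally Lipschitz partition of unity on $\Omega\times Q^{j-1}$. Then (3) holds and $\|F_j^+\|\le\Gamma\tau=\ell(x)/N$. Compactness of $Q$ gives the rest of part 1. □

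## 5. A Controlled Vector Field and its Trajectories

From now on $\dim X=\infty$. We turn the rules of Proposition 4.1 into a vector field $V(z,q)$ on $\Omega$ which depends only on the present position and on $q\in Q$.

Fix $\delta=c_0\gamma/M$, where $c_0\le10^{-3}$ is a small absolute constant specified in the proof of Lemma 5.1. Apply Lemma 2.4 with this $\delta$ to obtain $r\le\delta\ell$ such that, on each ball $B(x,100r(x))$,

$$\operatorname{osc}f\le\delta\ell(x)\quad\text{and the }F_j^\pm\text{ take values in a finite-dimensional subspace.}\tag{6}$$

**Coordinates.** Let $Y$ be a finite-dimensional subspace with orthogonal projection $P_Y$, and let $e\perp Y$ be a unit vector. On the open set $G=\{z\in\Omega\mid\|z-P_Yz\|<4r(z)\}$ use the coordinates

$$y=P_Yz,\qquad h=\frac{z-y}{r(z)}=ue+v,\qquad u\in\mathbb R,\quad v\in W:=(Y\oplus\mathbb Re)^\perp .$$

For $\|h\|<4$ the map $z\mapsto y+r(z)h$ is a contraction. These coordinates therefore give a $C^2$ diffeomorphism of $G$ onto $(\Omega\cap Y)\times\{h\in Y^\perp\mid\|h\|<4\}$. Velocities are related by

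$$\dot z=\omega+\frac{\langle\nabla r,\omega\rangle}{1-\langle\nabla r,h\rangle}\,h,\qquad\omega=\dot y+r\dot h,\qquad\text{so that}\quad\|\dot z-\omega\|\le5\delta\|\omega\|.\tag{7}$$

For compact $K\subseteq\Omega\cap Y$ and $1<a<2$, the *box* $[K,a]$ is the set where $y\in K$, $|u|\le a$ and $\|v\|\le a$. Its *top* and *bottom* are the parts where $u=a$ and $u=-a$. The rest of its boundary is its *side*. A box is closed and bounded, $r$ is bounded away from zero on it, and $[K,a]\Subset G$.

**The boxes.** Fix a dense sequence $(x_k)$ in $\Omega$ and numbers $1<a_1<b_1<a_2<b_2<\dots<2$. Start with $L_0=\emptyset$, $Y_0=E$ and $e_0=0$. Given a compact set $L_{k-1}\subseteq\Omega\cap Y_{k-1}$, put

$$O_k=\bigcup\{\bar B(x,10r(x))\mid x\in L_{k-1}\cup\{x_k\}\}.$$

Finitely many of the balls in (6) cover $O_k$. So there is a finite-dimensional subspace $Y_k$ containing $Y_{k-1}$, $e_{k-1}$, $x_k$ and all the sets $F_j^\pm(O_k\times Q^j)$. Choose a unit vector $e_k\perp Y_k$, and let $G_k$, $W_k$ and $(y_k,u_k,v_k)$ belong to the pair $(Y_k,e_k)$. Define the compact sets

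$$K_k=O_k\cap Y_k,\qquad K_k'=Y_k\cap\bigcup_{x\in K_k}\bar B(x,3\ell(x)),$$

and let $L_k$ be a compact neighbourhood of $K_k'$ in $\Omega\cap Y_k$. In the $k$-th coordinates put

$$A_k=[K_k,a_k],\qquad D_k=[L_k,b_k],$$

and let $D_k=\emptyset$ for $k\le0$.

If $z\in D_{k-1}$, then $\|z-y_k\|\le b_{k-1}r(z)$ and $\|y_k-y_{k-1}\|\le4r(y_{k-1})$. Consequently

$$D_{k-1}\Subset A_k\Subset D_k .$$

The boxes cover $\Omega$, since $\|z-x_k\|<r(z)/2$ implies $z\in A_k$. The two parts of $D_k$ where $|u_k|\ge a_k$ will be called its *layers*.

**The field on one box.** Fix $k$ and omit it from the coordinates. We make the following choices.

- Linear injections $J_0:Y_k\to W_k$ and $J_1,\dots,J_N:E\to W_k$ with mutually orthogonal ranges, such that $\|J_0y\|+\sum_j\|J_jq_j\|\le\frac12$ for $y\in L_k$ and $q_j\in Q$. These hold the memory.
- Lipschitz maps $\tilde F_j^\pm:W_k\times Q\to Y_k$, obtained by Lipschitz extension, such that
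$$\tilde F_j^\pm\Big(J_0x+\sum_{i\le j}J_iq_i,\ q\Big)=F_j^\pm(x,q_1,\dots,q_{j-1},q)\qquad(x\in K_k;\ q_i,q\in Q).$$
- A number $\nu\in(0,\frac12)$ with $N\nu\max_{j,\pm}\operatorname{Lip}\tilde F_j^\pm\le\min_{L_k}r$.
- Smooth functions $\beta_{-1},\beta_0,\dots,\beta_N\ge0$ of integral one, supported in disjoint compact subintervals of $(a_k,b_k)$ arranged in increasing order.
- A Lipschitz function $\zeta(y,v)\in[0,1]$ which equals one on $K_k'\times\{\|v\|\le a_k\}$ and has support $\Subset L_k\times\{\|v\|\le b_k\}$.

Let $T_y$ be the metric projection of $Y_k$ onto its ball with centre $0$ and radius $2\ell(y)/N$. Define $V_k(z,q)$ on $G_k$ by

$$\begin{aligned}\dot u&=-1,\\ \dot y&=\pm\zeta\sum_{j=1}^N\beta_j(|u|)\,T_y\tilde F_j^\pm(v,q),\\ \dot v&=\pm\zeta\Big(-\frac{2\beta_{-1}(|u|)\,v}{\max\{\|v\|,\nu\}}+\beta_0(|u|)J_0y+\sum_{j=1}^N\beta_j(|u|)J_jq\Big).\end{aligned}\tag{8}$$

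The upper signs apply where $u<0$ and the lower signs where $u>0$. Thus, in the bottom layer, the system clears its memory, records its starting point and plays $N$ rounds.

Off the layers, and near $\partial D_k$, the field $V_k$ equals the *vertical field* $Z_k$ given by $\dot u=-1$, $\dot y=0$, $\dot v=0$. By (7), $\|Z_k+re_k\|\le r/100$.

**The global field.** Choose Lipschitz functions $\chi_k:X\to[0,1]$ with $D_k\Subset\{\chi_k=1\}$ and $\operatorname{supp}\chi_k\Subset G_k\cap A_{k+1}$. Put $\chi_0=0$ and

$$V=\sum_{k\ge1}(\chi_k-\chi_{k-1})V_k .$$

By (7) and (8), $V$ is bounded and Lipschitz on each set $D_k\times Q$. Near $\partial A_k$ and $\partial D_k$ it equals $Z_k$. A solution can therefore enter either box only through its top, and leave only through its bottom.

A *trajectory* is a solution of $\dot z=V(z,P\xi(t))$ on a compact interval, where the control $\xi$ is piecewise constant and $\|\xi\|\le2M$. Its *cost* and *excess* are

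$$\text{cost}=\int\big(\langle\xi,\dot z\rangle-r(z)\big)\,dt,\qquad\text{excess}=f(\text{end})-f(\text{start})-\text{cost}.$$

**Lemma 5.1.** *Consider a trajectory in $D_k$ with initial point $z_0$.*

1. *If it avoids $D_{k-3}$, its duration is at most $200$ and its length is at most $20\ell(z_0)$.*
2. *If $z_0\in D_{k-1}$, its distance from the top and side of $D_k$ is at least a positive constant depending on $k$.*
3. *If $z_0$ lies on the bottom of $D_{k-1}$, it does not return to $D_{k-1}$. Suppose also that it ends on the bottom of $D_k$, and that each control value is forbidden at some point of $B(z_0,50\ell(z_0))$. Then its excess is at most $-\gamma\ell(z_0)/2$.*

**Proof.** *Part 1.* Let $R_k$ be the part of $D_k\setminus\operatorname{int}D_{k-1}$ where $|u_k|\le a_k$. There $V=\chi Z_{k-1}+(1-\chi)Z_k$, with $\chi=\chi_{k-1}$. Put $c=\langle z,e_{k-1}\rangle$.

The field $Z_{k-1}$ preserves $v_{k-1}$, and hence $u_k=\langle v_{k-1},e_k\rangle$. The field $Z_k$ preserves $y_k$, and hence $c$. In $R_k$ we therefore have

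$$\dot u_k=-(1-\chi),\qquad\dot c\le-0.99\,r\chi,\qquad\|\dot z\|\le1.01\,r,\tag{9}$$

and $|c|<4r$ wherever $\chi>0$.

During a time at most $20$, the value of $r$ changes by a factor of at most $1.1$. On such an interval, (9) gives $\int(1-\chi)\,dt\le4$ and $\int\chi\,dt<10$. So every arc in $R_k$ lasts less than $14$, and its length is at most $16$ times the initial value of $r$.

In a layer, (8) shows that an arc lasts less than $1$ and satisfies

$$\int\|\dot y\|\,dt\le2\sup\ell(y),\qquad\int\|\dot h\|\,dt\le4.\tag{10}$$

Since $\dot u_k=-1$ in the layers, a trajectory in $D_k$ can visit the top layer only during an initial interval, and the bottom layer only during a final one.

If the trajectory leaves $D_{k-1}$, it does so with $c<0$. It could return only through the top, where $c>0$, and (9) excludes this. It therefore consists of at most two layer arcs, two arcs in $R_k$ and one arc in $D_{k-1}$. Applying this three times, and using (7), (10) and the Lipschitz bound for $\ell$, proves part 1. We have also proved the first assertion of part 3.

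*Part 2.* The trajectory stays in $A_k$ until it reaches the bottom of $A_k$, with $y=x\in K_k$ and $\|v\|\le a_k$. From there, follow (8) with $\zeta$ replaced by one.

The phase $\beta_{-1}$ contracts $v$ to a vector $v^*$ of norm at most $\nu$. The phase $\beta_0$ adds $J_0x$. The phase $\beta_j$ adds $J_jq_j$, where $q_j=\int P\xi\,d\mu_j$ and $\mu_j$ is the distribution of $\xi(t)$ under $\beta_j(|u|)\,dt$.

Throughout, $\|v\|\le a_k$, and $y\in K_k'$ by (10). Thus $\zeta=1$ along this solution, and by uniqueness it is the trajectory. This proves part 2.

*Part 3.* Keep the notation of part 2, and let $F_j^+(\xi)$ and $x^+$ be as in Proposition 4.1. The arc in $R_k$ is short, so $\|x-z_0\|\le20r(z_0)$. In particular all control values belong to $\Xi(x)$.

During phase $j$ we have

$$v-v^*=J_0x+\sum_{i<j}J_iq_i+J_jq'\quad\text{for some }q'\in Q.$$

The map $T_y$ is nonexpansive and fixes $F_j^+(\xi)$. By the choice of $\nu$,

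$$\int\Big\|\dot y-\sum_j\beta_jF_j^+(\xi)\Big\|\,dt\le\min_{L_k}r\tag{11}$$

over the layer. Hence the trajectory ends within $10r(x^+)$ of $x^+$.

Write $O(\cdot)$ for bounds with absolute constants. By (6),

$$f(\text{end})-f(z_0)=f(x^+)-f(x)+O(\delta\ell(z_0)).$$

By (7), (10), (11) and the estimate for arcs in $R_k$,

$$\text{cost}=\sum_j\int\langle\xi,F_j^+(\xi)\rangle\,d\mu_j+O(M\delta\ell(z_0)).$$

Now (3) bounds the excess by $-\gamma\ell(x)+O(M\delta\ell(z_0))$. This is at most $-\gamma\ell(z_0)/2$ when $c_0$ is small enough. □

To obtain a locally Lipschitz Lyapunov function, we need these estimates to survive small jumps.

**Definition 5.2.** A *chain* is a continuous path in $\Omega$ made of finitely many runs and jumps. A *run* is a trajectory with a constant control which is forbidden at each of its points. A *jump* is a straight segment. The duration and the cost of a chain are the sums of those of its runs, and its excess is defined as before.

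**Lemma 5.3.** *For each $k\ge2$ there is $\eta_k>0$ with the following property. Consider a chain in $D_k\setminus D_{k-2}$ which starts in $D_{k-1}$ and whose jumps have total length at most $\eta_k$.*

1. *Its excess is at most $2\varepsilon$.*
2. *If it ends on $\partial D_k$, it ends on the bottom of $D_k$.*
3. *If it starts on the bottom of $D_{k-1}$, it avoids $A_{k-1}$. If it also ends on $\partial D_k$, its excess is at most zero.*

**Proof.** Let $\bar z$ be the trajectory with the same initial point $z_0$ and the same controls. We write $o(1)$ for quantities which tend to zero with $\eta_k$, uniformly over the chains considered. Recall that $r$ and $\ell$ are bounded away from zero on $D_{k+1}$.

The field is bounded and Lipschitz on $D_{k+1}$, and $D_k\Subset D_{k+1}$. By Gronwall's inequality, the positions and costs of the chain and of $\bar z$ differ by $o(1)$ up to time $300$. In particular, $\bar z$ avoids $D_{k-3}$ during that time.

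By Lemma 5.1, $\bar z$ can remain in $D_k$ for a time at most $200$, and it can leave only through the bottom. Within a fixed distance of the bottom, $\dot u_k=-1$. Since the chain stays in $D_k$, it can outlast such an exit by at most $o(1)$.

The chain therefore lasts at most $201$ and has length at most $21\ell(z_0)$. It stays in $U(z_0)$, and its cost is at least $-43M\ell(z_0)\ge-\varepsilon$. This proves part 1. Part 2 follows from Lemma 5.1(2). The first assertion of part 3 follows from Lemma 5.1(3) and $A_{k-1}\Subset D_{k-1}$.

For the last assertion, shorten or prolong $\bar z$ by a time $o(1)$, keeping its last control, so that it ends on the bottom of $D_k$. Lemma 5.1(3) applies to it. By (6), the excess of the chain is at most

$$-\tfrac12\gamma\ell(z_0)+2\delta\ell(z_0)+o(1),$$

which is negative for small $\eta_k$. □

Reversing time and replacing each $e_k$ by $-e_k$ exchanges tops with bottoms and $F^+$ with $F^-$ in (8). The lower sign in (3) then bounds the excess of the original trajectory. Hence Lemma 5.3 also holds with "starts" and "ends" exchanged and with tops in place of bottoms. We choose $\eta_k$ to serve for both versions.

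Let $\Lambda\ge1$ be constant on each set $D_j\setminus D_{j-1}$, with $\Lambda\ge1/\eta_k$ off $D_{k-2}$ for every $k\ge2$. Each $D_j$ is affected by only finitely many of these conditions, so $\Lambda$ exists and is locally bounded. The *weight* of a chain is the integral of $\Lambda$ over its jumps with respect to arc length.

**Proposition 5.4.** *Every chain satisfies* $\ \text{excess}\le8\varepsilon(1+\text{weight})$.

**Proof.** Excess is additive, and a chain can be cut into at most $1+\text{weight}$ pieces of weight at most one. It therefore suffices to bound by $8\varepsilon$ the excess of a chain of weight at most one.

Let $j$ be the least index such that the chain meets $D_j$, and cut it at a point of $D_j$. Cut the later part again at its first visits to $\partial D_{j+1},\partial D_{j+2},\dots$. There are finitely many pieces, because the chain is compact.

The first piece avoids $D_{j-1}$, so Lemma 5.3 applies to it with $k=j+1$. Suppose inductively that a subsequent piece in $D_k$ starts on the bottom of $D_{k-1}$. It cannot meet $A_{k-1}$. Otherwise its initial portion up to the first such meeting would avoid $D_{k-2}$ and contradict Lemma 5.3(3). Thus the lemma applies to the whole piece, and the next piece starts on the bottom of $D_k$.

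The first and last pieces have excess at most $2\varepsilon$ each, and all the others have nonpositive excess. The later part thus has excess at most $4\varepsilon$. The reversed lemma gives the same bound for the earlier part. □

## 6. Gradients of the Optimal Smoothing

We first determine when finitely many lower bounds on the gradient can be met together.

**Theorem 6.1.** *Let $\Omega$ be an open subset of a separable infinite-dimensional Hilbert space $X$, and let $f:\Omega\to\mathbb R$ be continuous. For $p_1,\dots,p_m\in X$ and bounded continuous functions $\sigma_1,\dots,\sigma_m:\Omega\to[0,\infty)$, the following are equivalent.*

1. *$\sigma_i\le s_f(\cdot,p_i)$ on $\Omega$ for every $i$.*
2. *For every $\varepsilon>0$ there is $g\in C^\infty(\Omega)$ such that, on $\Omega$,*
$$|g-f|\le\varepsilon\qquad\text{and}\qquad\|\nabla g-p_i\|\ge\sigma_i-\varepsilon\quad(i=1,\dots,m).$$

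**Proof.** Corollary 3.3 shows that 2 implies 1. For the converse we use Sections 4 and 5 and obtain the conclusion with $12\varepsilon$ in place of $\varepsilon$.

*Step 1: a Lyapunov function.* Define

$$w(z)=\inf\{f(\text{start})+\text{cost}+8\varepsilon\cdot\text{weight}\},$$

where the infimum is taken over all chains ending at $z$. The constant chain and Proposition 5.4 give $f-8\varepsilon\le w\le f$. Appending a jump shows that $w$ is locally Lipschitz.

If $\xi$ is forbidden at $z$, it is forbidden nearby, so we may append a short run with control $\xi$. This yields the following bound for the upper Dini derivative:

$$D^+w\big(z;V(z,P\xi)\big)\le\langle\xi,V(z,P\xi)\rangle-r(z).\tag{12}$$

*Step 2: local regularisation.* Call $\xi$ *strictly forbidden at $z$* if $\|\xi-p_i\|<\sigma_i(z)-11\varepsilon$ for some $i$. Given $z_0\in\Omega$, choose a ball $U=B(z_0,2\rho)$ on which $w$ is $L$-Lipschitz, $V$ is bounded, each $\sigma_i$ oscillates by at most $\varepsilon$, and

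$$|r(z)-r(z_0)|\le\frac{r(z_0)}4,\qquad(L+2M)\|V(z,q)-V(z',q)\|\le\frac{r(z_0)}4$$

for all $z,z'\in U$ and $q\in Q$.

Let $\xi$ be strictly forbidden at $z\in U$, and put $d=V(z,P\xi)$. Then $\xi$ is forbidden throughout $U$. Integrating (12) along segments in $U$ gives

$$w(z'+td)-w(z')\le t\big(\langle\xi,d\rangle-\tfrac12r(z_0)\big)\qquad(z',\,z'+td\in U,\ t\ge0).\tag{13}$$

Extend $w|_U$ to a bounded $L$-Lipschitz function on $X$, and let $g_0$ be its Lasry–Lions envelope. The infimum and supremum defining $g_0(z')$ may be restricted to displacements of norm at most $2L(\lambda+\mu)$ and $2L\mu$. Both operations preserve order, and they commute with translations and with the addition of constants. Thus, for small $\lambda$ and $\mu$, the function $g_0$ inherits (13) on $B(z_0,\rho)$. Therefore

$$\langle\nabla g_0(z)-\xi,V(z,P\xi)\rangle\le-\tfrac25r(z)\tag{14}$$

whenever $z\in B(z_0,\rho)$ and $\xi$ is strictly forbidden at $z$. By Theorem 2.3(1), $g_0$ is as close to $w$ on this ball as we wish.

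*Step 3: patching.* Take countably many such balls $B(z_n,\rho_n)$, $n\ge1$, whose concentric halves cover $\Omega$. Let $\psi_n$ be a smooth Lipschitz function with values in $[0,1]$, supported in the $n$-th ball and equal to one on its half. The functions $\varphi_n=\psi_n\prod_{j<n}(1-\psi_j)$ form a locally finite partition of unity, and each has bounded gradient.

Choose $g_n$ as in Step 2, so close to $w$ that, on the $n$-th ball and for all $q\in Q$,

$$|g_n-w|\le\varepsilon,\qquad|g_n-w|\,\|\nabla\varphi_n\|\,\|V(\cdot,q)\|\le2^{-n-2}r .$$

The $C^1$ function $g=\sum_n\varphi_ng_n$ satisfies $|g-f|\le9\varepsilon$ and

$$\nabla g=\sum_n\varphi_n\nabla g_n+\sum_n(g_n-w)\nabla\varphi_n .$$

By (14), every $\xi$ which is strictly forbidden at $z$ satisfies

$$\langle\nabla g(z)-\xi,V(z,P\xi)\rangle\le\big(-\tfrac25+\tfrac14\big)r(z)<0 .$$

In particular $\nabla g(z)$ is not strictly forbidden at $z$. This says that $\|\nabla g-p_i\|\ge\sigma_i-11\varepsilon$ for all $i$. Theorem 2.3(2) completes the proof. □

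The main result now follows by a diagonal argument.

**Theorem 6.2.** *Let $\Omega$ be an open subset of a separable infinite-dimensional Hilbert space $X$, and let $f:\Omega\to\mathbb R$ be continuous. There are $f_k\in C^\infty(\Omega)$, converging uniformly to $f$, with the following properties.*

1. *For every $p\in X$, the functions $\|\nabla f_k-p\|$ epi-converge to $s_f(\cdot,p)$.*
2. *The sets $\operatorname{gph}\nabla f_k$ converge to $\operatorname{gph}\partial_*f$ in $\Omega\times X$ with the norm topology.*
3. *Every smoothing $(g_k)$ of $f$ satisfies*
$$\lim_k\operatorname{gph}\nabla f_k\subseteq\liminf_k\operatorname{gph}\nabla g_k .$$

**Proof.** Let $(p_i)$ be dense in $X$, and put

$$\sigma_{i,k}(x)=\min\Big\{k,\ \inf_{y\in\Omega}\big(s_f(y,p_i)+k\|x-y\|\big)\Big\}.$$

These functions are bounded and continuous. By lower semicontinuity they increase to $s_f(\cdot,p_i)$ as $k\to\infty$. Theorem 6.1 gives $f_k\in C^\infty(\Omega)$ with

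$$|f_k-f|\le1/k,\qquad\|\nabla f_k-p_i\|\ge\sigma_{i,k}-1/k\quad(i\le k).$$

Let $z_k\to x$. For fixed $i$ and $l$,

$$\liminf_k\|\nabla f_k(z_k)-p_i\|\ge\lim_k\sigma_{i,l}(z_k)=\sigma_{i,l}(x).$$

Letting $l\to\infty$ gives $\liminf_k\|\nabla f_k(z_k)-p\|\ge s_f(x,p)$ for $p=p_i$. Both sides change by at most $\|p-p'\|$ when $p$ is replaced by $p'$, so the inequality holds for all $p$. Together with Corollary 3.3, it proves part 1.

The same inequality holds along subsequences. Hence every accumulation point $(x,p)$ of the graphs has $s_f(x,p)=0$. Corollary 3.3 now gives parts 2 and 3. □

This establishes (1) and (2). It also shows that one smoothing of $f$ serves for every smooth perturbation of it.

**Corollary 6.3.** *Let $f$ and $(f_k)$ be as in Theorem 6.2, and let $\varphi\in C^1(\Omega)$. A point $x\in\Omega$ is the limit of points $z_k$ with $\nabla(f_k+\varphi)(z_k)\to0$ if and only if $f+\varphi$ or $-(f+\varphi)$ has zero weak slope at $x$.*

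**Proof.** By Theorem 6.2(2), the first condition says that $-\nabla\varphi(x)\in\partial_*f(x)$. This is equivalent to the second, because $\varphi-\langle\nabla\varphi(x),\cdot\rangle$ has arbitrarily small Lipschitz constant near $x$. □

**Remark 6.4.** A continuous function $f$ on $\mathbb R^n$ may be extended to $\mathbb R^n\oplus\ell^2$ by $\hat f(x,x')=f(x)$. Lifting and projecting deformations shows that $s_{\hat f}((x,x'),(p,0))=s_f(x,p)$. Translation in $x'$ gives $s_{\hat f}((x,x'),(p,p'))\ge\|p'\|$. Hence

$$\partial_*\hat f(x,x')=\partial_*f(x)\times\{0\}.$$

So (1) and (2) apply to continuous functions of any finite number of variables, provided the approximations may depend on auxiliary variables. The proof uses new directions in every box, and it does not address approximation within $\mathbb R^n$ itself.

## 7. Appendix

**Proof of Lemma 2.4.** Cover $\Omega$ by balls $B_j=B(z_j,\rho_j)$, $j\ge1$, such that $\inf_{B_j}\bar r>0$ and $B(z_j,2\rho_j)$ lies in a member of the given cover. Put

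$$r(x)=\sum_jc_j\big(\rho_j^2-\|x-z_j\|^2\big)_+^3 .$$

Choose $c_j>0$ so small that the $j$-th term is at most $2^{-j}\min\{\delta,\delta\rho_j,\inf_{B_j}\bar r\}$, and its first two derivatives have norm at most $2^{-j}\delta$. Part 1 follows.

For $x\in\Omega$ we have $r(x)\le\delta\sum_{j:\,x\in B_j}2^{-j}\rho_j$. Hence some ball $B_j$ containing $x$ has $\rho_j\ge r(x)/\delta$. This proves part 2. □

**Proof of Lemma 3.1.** For each $z\in\Omega$ there are $\rho>0$, a constant $c$ exceeding $\sigma$ on $B(z,2\rho)$, and a continuous map $H^z:B(z,2\rho)\times[0,\rho]\to\Omega$ with

$$\|H^z(x,t)-x\|\le t,\qquad\varphi(H^z(x,t))\le\varphi(x)-ct .$$

If $\sigma(z)<0$, take $c=0$ and $H^z(x,t)=x$. Otherwise use Definition 2.1.

Choose a countable locally finite partition of unity $(\theta_j)$ with supports in such balls $B(z_j,\rho_j)$. Choose also a continuous $\tau>0$ with $\tau\le\rho_j$ on $\operatorname{supp}\theta_j$. For $t\le\tau(x)$, obtain $H_0(x,t)$ from $x$ by applying $H^{z_j}(\cdot,\theta_j(x)t)$ in increasing order of $j$, omitting those with $\theta_j(x)=0$. This map is continuous, moves $x$ by at most $t$, and satisfies $\varphi(H_0(x,t))\le\varphi(x)-\sigma(x)t$.

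Now put $y_0=x$, $t_0=0$ and

$$y_{n+1}=H_0(y_n,\tau(y_n)),\qquad t_{n+1}=t_n+\tau(y_n).$$

If $\sup_nt_n<\operatorname{dist}(x,X\setminus\Omega)$, then $y_n$ converges to a point of $\Omega$ while $\tau(y_n)\to0$, which is impossible. So the formula

$$H(x,t)=H_0(y_n,t-t_n)\qquad(t_n\le t\le t_{n+1})$$

defines $H$ on the required set. Near any $(x,t)$ only finitely many $n$ occur, and hence $H$ is continuous. Summing the estimates for the individual steps gives both inequalities. □
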